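# NOISE MAKES THE FULLY NON-CONVEX FUSED LASSO TRACTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fused lasso keeps a finite-terminating solver when its $\ell_1$ term is made non-convex. We ask whether the global minimizer can still be found from noisy data when the TV term is also non-convex, to an arbitrary degree. For any signal of length $N$ in white Gaussian noise, we obtain the exact change points and zeros of the minimizer, and its values to accuracy $\varepsilon$, in $O(N^{3/2}\log^2(N/\varepsilon))$ expected operations. The noise is essential. For the log and arctangent penalties, we show that this one-dimensional problem becomes NP-hard as soon as the TV term violates the known convexity condition.

***Index Terms*—** Fused lasso, non-convex total variation, global optimization, smoothed analysis, NP-hardness.

## 1. INTRODUCTION

Let $y\in\mathbb R^N$ be a noisy observation of a sparse, piecewise constant signal. Consider estimating the signal by a global minimizer $\hat x$ of

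$$F(x)=\frac12\|y-x\|_2^2+\lambda_1\sum_{i=1}^{N-1}\phi_1(x_i-x_{i+1})+\lambda_2\sum_{i=1}^N\phi_2(x_i).\tag{1}$$

For $\phi_1=\phi_2=|\cdot|$, this is the fused lasso [15], and $\hat x$ is a soft-thresholded TV estimate [8]. Bayram, Chen and Selesnick [3] extend this two step procedure to non-convex $\phi_2$, which reduces bias. They observe that the TV term still suppresses isolated components. A non-convex $\phi_1$ would help, but their finite-terminating scheme is then lost.

Subsequent work keeps the cost convex [13, 10]. If $-a_j$ is the most negative curvature of $\phi_j$, then $F$ is strictly convex when

$$\Theta:=4\lambda_1a_1+\lambda_2a_2\le1,\tag{2}$$

and an iterative method applies [10]. Condition (2) forces the two penalties to share a small amount of non-convexity.

Beyond (2), one can use dynamic programming. On a fixed grid, its cost grows as a power of $1/\varepsilon$. Exact versions exist for piecewise linear or quadratic terms. However, the bound in [9] is exponential, and the authors of [14] describe bounding the cost of their method as challenging.

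These methods treat $y$ as an arbitrary vector, although in a denoising problem it contains noise. This suggests a question: *does the noise that we want to remove make (1) easier to minimize?* We show that it does.

(i) For every underlying signal and every $\Theta$, a finite-terminating algorithm certifies the change points and zeros of $\hat x$ in about $N^{3/2}$ expected operations.

(ii) For arbitrary data, with the log or arctangent penalty and under the hypothesis $\lambda_2a_2<1$ of [3], the same task is NP-hard at every fixed parameter setting with $\Theta>1$.

The algorithm is a form of coarse-to-fine dynamic programming [11]. Its analysis uses rounding with a common random threshold [5], and a continuous analogue of the gap estimates that Beier and Vöcking [4] use for discrete problems.

Earlier hardness results take a linear operator [2], or the coefficients of a quartic on a path [7], as part of the input. In (ii), the only input is $y$. Encoding choices by exponentially small cost differences is familiar from geometric shortest paths [6].

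### Outline

Section 2 gives the algorithm and its analysis. Section 3 locates the worst-case threshold. Section 4 lists what remains open.

## 2. GLOBAL MINIMIZATION FOR NOISY DATA

By a *penalty* we mean an even function $\phi$ with $\phi(0)=0$ which, on $[0,\infty)$, is non-decreasing and concave and has a Lipschitz derivative with $\phi'(0)=1$. Derivatives at $0$ are taken from the right. The log, arctangent, minimax concave and SCAD functions are examples. Let $a_j$ be the least Lipschitz constant of $\phi_j'$ on $[0,\infty)$. For $\lambda_1>0$ and $\lambda_2\ge0$, put

$$f=\lambda_1\phi_1,\qquad B=2\lambda_1+\lambda_2 .$$

Let $\mathcal L$ consist of the linear forms $\ell(x)=x_i-x_{i+1}$, with weight $\lambda_\ell=\lambda_1$, and, if $\lambda_2>0$, the forms $\ell(x)=x_i$, with weight $\lambda_\ell=\lambda_2$. We identify a form with its coefficient vector. The *pattern* of $x$ is the list of signs $\operatorname{sgn}\ell(x)\in\{-1,0,1\}$, $\ell\in\mathcal L$.

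**Proposition 1.** Let the entries of $y$ be independent Gaussians with variance $\sigma^2$ and arbitrary means, and put $\kappa=1+B/\sigma$. Almost surely, $\hat x$ is unique. Given $0<\varepsilon<1$, the algorithm below almost surely stops, and returns the pattern of $\hat x$ and a vector $\tilde x$ with $\|\tilde x-\hat x\|_\infty\le\varepsilon$. Its expected number of operations is

$$O\!\left(\sqrt\kappa\,N^{3/2}\log^2(CN\kappa/\varepsilon)\right),\tag{3}$$

where $C$ depends only on $\lambda_j,\phi_j$, and the implied constant is absolute. □

An operation is a real arithmetic step, a comparison, a rounding, or an evaluation of $\phi_j$ or $\phi_j'$. The degree of non-convexity enters (3) only through the logarithm. For the weights used in the experiments of [3], $\kappa\le6$.

### 2.1. Preliminaries

Write

$$F(x)=H(x)+\sum_{\ell\in\mathcal L}\lambda_\ell|\ell(x)|.\tag{4}$$

Then $\nabla H$ is $(1+\Theta)$-Lipschitz in the maximum norm. The penalty terms of (1) are together $B$-Lipschitz in each coordinate, so every minimizer satisfies $|\hat x_i-y_i|\le B$. We write $F^*=\min F$, and $F'(x;v)$ for the one-sided directional derivative.

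**The algorithm.** Round $m=0,1,\dots$ uses the spacing $s=2^{-m}B$ and candidate sets $C_i\subset s\mathbb Z$. Initially, $C_i$ consists of the grid points within $2B$ of $y_i$.

(i) By forward and backward dynamic programming, compute the minimum $\mu$ of $F$ on $\prod_iC_i$, and the minima $\mu_i(t)$ subject to $x_i=t$.

(ii) Keep $S_i=\{t\in C_i:\mu_i(t)\le\mu+Ns^2/4\}$. Choose $\tilde x_i\in S_i$, and set $\eta=s/2+\max_i\operatorname{diam}S_i$.

(iii) Stop if $\eta\le\varepsilon$ and the test below succeeds. Otherwise, continue with $C_i=S_i+\{-s/2,0,s/2\}$.

**The test.** Put $\mathcal K=\{\ell:|\ell(\tilde x)|\le2\eta\}$, $\omega=(1+\Theta)\eta$, and

$$P(x)=\nabla H(x)+\sum_{\ell\notin\mathcal K}\lambda_\ell\operatorname{sgn}(\ell(\tilde x))\,\ell .$$

The test succeeds if there are numbers $u_\ell$, $\ell\in\mathcal K$, with

$$|u_\ell|\le\lambda_\ell-3N\omega,\qquad\Big\|P(\tilde x)+\sum_{\ell\in\mathcal K}u_\ell\,\ell\Big\|_\infty\le\omega.\tag{5}$$

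The reported pattern is $0$ on $\mathcal K$ and $\operatorname{sgn}\ell(\tilde x)$ elsewhere. Coordinate $i$ of (5) involves only the multipliers of sample $i$ and its two adjacent differences. Propagating an interval of feasible values from left to right therefore decides (5) in $O(N)$ operations.

### 2.2. Proof of Proposition 1

We first show that pruning never discards a minimizer.

**Lemma 1.** In each round, $\mu\le F^*+Ns^2/8$. For every minimizer $\hat x$, the set $S_i$ contains a point within $s/2$ of $\hat x_i$. In particular, $\|\tilde x-\hat x\|_\infty\le\eta$.

*Proof.* Assume that $C_i$ contains $s\lfloor\hat x_i/s\rfloor$ and $s\lceil\hat x_i/s\rceil$, as it does initially. With a single $U$ uniform on $[0,1)$, put $z_i=s\lfloor\hat x_i/s+U\rfloor\in C_i$. Then $\mathbb Ez_i=\hat x_i$ and $\operatorname{Var}z_i\le s^2/4$. The rounding map is non-decreasing and fixes $0$, so $\mathbb E|\ell(z)|=|\ell(\hat x)|$ for every $\ell$. By concavity and Jensen's inequality,

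$$\mathbb EF(z)\le F^*+Ns^2/8 .$$

A grid point $t$ nearest to $\hat x_i$ satisfies $\mathbb P(z_i=t)\ge1/2$. Since $F(z)\ge F^*$, conditioning on this event gives $\mu_i(t)\le F^*+Ns^2/4$. Thus $t\in S_i$, and the assumption holds again in the next round. □

The noise limits the number of surviving candidates.

**Lemma 2.** Let $\Delta_i(e)$ be the diameter of $\{x_i:F(x)\le F^*+e\}$. For $e,r>0$,

$$\mathbb P\big(\Delta_i(e)>r\big)\le16\kappa e/r^2 .$$

*Proof.* Fix the other entries of $y$. Let $X(t)$ be the $i$th entry of a minimizer when $y_i=t$. Raising $y_i$ by $\delta$ changes $F(x)$ by $-\delta x_i$ plus a constant. Hence $X$ is non-decreasing, and every $x$ with $F(x)\le F^*+e$ satisfies

$$X(y_i-\delta)-e/\delta\le x_i\le X(y_i+\delta)+e/\delta .$$

Take $\delta=4e/r$. Then $\Delta_i(e)>r$ implies $X(y_i+\delta)-X(y_i-\delta)>r/2$.

The density $\varrho$ of $y_i$ has $\|\varrho'\|_1\le1/\sigma$, and $|X(t)-t|\le B$. Therefore

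$$\mathbb E\big[X(y_i+\delta)-X(y_i-\delta)\big]=2\delta+\int(X(t)-t)\big(\varrho(t-\delta)-\varrho(t+\delta)\big)dt\le2\delta\kappa .$$

Markov's inequality completes the proof. □

Letting $e\to0$ shows that $\hat x$ is almost surely unique. Taking $e=3Ns^2/8$ and using Lemma 1 gives

$$\mathbb P(\operatorname{diam}S_i>rs)\le6\kappa N/r^2.\tag{6}$$

The noise also keeps $\hat x$ away from changes of pattern. Let $\mathcal A=\{\ell:\ell(\hat x)=0\}$.

**Lemma 3.** For $\delta>0$, the following hold with probability $1-O(N^3\delta/\sigma)$.

(i) $|\ell(\hat x)|>\delta$ for all $\ell\notin\mathcal A$.

(ii) $F'(\hat x;v)\ge\delta\sum_{\ell\in\mathcal A}|\ell(v)|$ for all $v$.

*Proof.* For a form $\ell$, write $y=y^\perp+\tau\ell$ with $y^\perp\perp\ell$, and condition on $y^\perp$. The density of $\tau$ is at most $1/\sigma$. Up to a constant, $F$ depends on $\tau$ only through $-\tau\ell(x)$.

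(i) Suppose $t=\ell(\hat x)>0$, where $\ell$ is $x_i$ or $x_i-x_{i+1}$. If $\hat x_i>0$, let $v$ be the indicator of $\{j:\hat x_j\ge\hat x_i\}$. Otherwise $\hat x_{i+1}<0$, and we let $-v$ be the indicator of $\{j:\hat x_j\le\hat x_{i+1}\}$. In both cases $\ell(v)=1$.

The pattern of $\hat x+hv$ is constant on an open interval containing $[0,\infty)$. There the penalty terms are concave and differentiable in $h$. Since $h=0$ is a minimum, $F(\hat x+hv)\le F^*+Nh^2/2$ for $h\ge0$.

Let $t'$ be the value of $\ell$ at a minimizer for $\tau'>\tau$. Comparing that minimizer with $\hat x+hv$ gives $(\tau'-\tau)(t+h-t')\le Nh^2/2$. For $h=(\tau'-\tau)/N$, this reads

$$t'-t\ge(\tau'-\tau)/(2N).$$

Thus $\ell(\hat x)$ lies in a given subinterval of $(0,\infty)$ of length $\delta$ with probability at most $2N\delta/\sigma$. Negative values are treated in the same way. Now sum over $\ell$.

(ii) By (4), $F'(\hat x;v)$ is a linear function of $v$ plus $\sum_{\mathcal A}\lambda_\ell|\ell(v)|$. Restrict $v$ to each constant run of $\hat x$, and split the sets $\{v>t\}$ and $\{v<-t\}$, $t>0$, into intervals. This writes $v$ as a non-negative combination of vectors $\pm1_I$, over which every $|\ell(\cdot)|$ with $\ell\in\mathcal A$ is additive. It therefore suffices to treat $v=\pm1_I$, with $I$ inside a run.

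If every form in $\mathcal A$ vanishes on $1_I$, the claim follows from minimality. Otherwise some $\ell\in\mathcal A$ has $|\ell(1_I)|=1$, and it can be chosen among the two differences at the ends of $I$ and the first sample of $I$.

Fix $I$, the sign, and one of these three forms. Outside a null set, all $\tau$ with $\ell(\hat x)=0$ give the same $\hat x$, because the minimizers of $F$ on $\ker\ell$ do not depend on $\tau$. For these $\tau$, the non-negative number $F'(\hat x;\pm1_I)$ is affine in $\tau$ with slope $\pm1$. So the probability that $\ell\in\mathcal A$ and this number is below $(N+2)\delta$ is at most $(N+2)\delta/\sigma$. Since $\sum_{\mathcal A}|\ell(1_I)|\le N+2$, summing over the $O(N^2)$ choices proves (ii). □

**Lemma 4.** If the test succeeds, the reported pattern is correct. It does succeed if (i) and (ii) of Lemma 3 hold for some $\delta$ with $4N\omega\le\delta\le\min_\ell\lambda_\ell$.

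*Proof.* The signs outside $\mathcal K$ are correct by Lemma 1. Let $\Sigma=\sum_{\mathcal K}|\ell(\hat x)|$, and consider the maximal intervals joined by differences in $\mathcal K$. On such an interval, put $v=\hat x$ if one of its samples belongs to $\mathcal K$. Otherwise let $v$ be $\hat x$ minus its first entry on the interval. Then $\|v\|_\infty\le\Sigma$, and $\ell(v)=\ell(\hat x)$ for $\ell\in\mathcal K$. Since $\|P(\hat x)-P(\tilde x)\|_\infty\le\omega$, (5) gives

$$0\le F'(\hat x;-v)=-\langle P(\hat x),v\rangle-\sum_{\mathcal K}\lambda_\ell|\ell(\hat x)|\le2N\omega\Sigma-3N\omega\Sigma .$$

Hence $\Sigma=0$.

For the second claim, (i) and $\delta\ge4\eta$ give $\mathcal K=\mathcal A$. By (ii), the convex function $\langle P(\hat x),v\rangle+\sum_{\mathcal A}(\lambda_\ell-\delta)|\ell(v)|$ is minimized at $v=0$. So $P(\hat x)+\sum u_\ell\ell=0$ for some $|u_\ell|\le\lambda_\ell-\delta$, and (5) follows. □

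It remains to count operations. A dynamic programming step computes $\min_t\{w(t)+f(t'-t)\}$ for all $t'$, on two sorted lists of total length $k$. Split their union at its median. The pairs lying on opposite sides form two rectangles. By concavity of $f$, each is a Monge matrix after one ordering is reversed, so its row minima take $O(k)$ operations [1]. Recursing on the two halves gives $O(k\log k)$. All candidates lie within $3B$ of $y_i$, so $\log k=O(m+1)$ in round $m$.

By (6), $\eta\le2^{1-m/2}B$ except with probability $6\kappa N^22^{-m}$. Apply Lemmas 3 and 4 with $\delta=8N(1+\Theta)2^{-m/2}B$. For some $m_0=O(\log(CN\kappa/\varepsilon))$, the event $E_m$ that the algorithm continues past round $m$ then satisfies

$$\mathbb P(E_m)\le\min\{1,2^{-(m-m_0)/2}\}.$$

Round $m+1$ has at most $3(1+\operatorname{diam}S_i/s)$ candidates at sample $i$. Again by (6),

$$\mathbb E\big[1_{E_m}\operatorname{diam}S_i/s\big]\le\int_0^\infty\min\{\mathbb P(E_m),6\kappa N/r^2\}\,dr=2\sqrt{6\kappa N\,\mathbb P(E_m)} .$$

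The expected cost is therefore $O\big(\sqrt\kappa N^{3/2}\sum_m(m+1)\sqrt{\mathbb P(E_m)}\big)=O(\sqrt\kappa N^{3/2}m_0^2)$. This proves Proposition 1.

### 2.3. Piecewise Quadratic Penalties

For the minimax concave and SCAD penalties, $\hat x$ itself can be obtained exactly. In step (iii), also require each $|\ell(\tilde x)|$ with $\ell\notin\mathcal K$ to be more than $2\eta$ away from the knots of its penalty. The proof of Lemma 3(i) covers intervals around the knots, so (3) remains valid, and we may take $\varepsilon=1/2$.

At termination, $F$ is a known quadratic near $\hat x$ on the subspace given by the pattern. Its Hessian is positive definite because $\hat x$ is unique. One tridiagonal solve then gives $\hat x$.

## 3. THE THRESHOLD FOR ARBITRARY DATA

We say that a penalty is of *log type* if, on $[0,\infty)$, its derivative is a positive, convex, rational function with rational coefficients. For rational $a>0$, this covers the log penalty, with $\phi'(t)=1/(1+at)$, and the arctangent penalty of [12], with $\phi'(t)=1/(1+at+a^2t^2)$. It also covers $|t|$.

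**Proposition 2.** Fix penalties of log type and rational $\lambda_1>0$, $\lambda_2\ge0$ with $\lambda_2a_2<1$. Given a rational $y$ and an integer $L$ in unary, consider finding $x$ with $F(x)\le F^*+2^{-L}$.

(i) If $\Theta\le1$, this can be done in polynomial time.

(ii) If $\Theta>1$, it is NP-hard. So is finding the set of change points of a global minimizer. □

Part (i) follows from the method of [10]. The Hessian of $H$ lies between $(1-\lambda_2a_2)\sin^2(\pi/2N)\,I$ and $I$. The iteration in [10] applies the convex fused lasso to $x-\nabla H(x)$, so it is a contraction with factor $1-\Omega(N^{-2})$. Polynomially many steps, rounded to polynomially many bits, suffice.

The rest of this section proves (ii). We construct a short cell that has two equally good responses to a small input, and chain such cells to encode SUBSET SUM.

### 3.1. Preliminaries

Put $\psi(t)=t^2/2+\lambda_2\phi_2(t)$ and $a=\lambda_1a_1$. The hypotheses say that $0<\psi''(0)<4a$. On $[0,\infty)$, both $\psi''$ and $f''$ are non-decreasing, and $f''$ is negative with limit $0$. On $\mathbb R$, the functions $\psi(t)-\psi''(0)t^2/2$ and $f(t)+at^2/2$ are convex.

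**Lemma 5.** If $y_j=y_{j+1}$, then every minimizer $x$ has $x_j=x_{j+1}$.

*Proof.* Suppose not, and let $w(t)=\psi(t)-y_jt$. By subadditivity of $f$, copying $x_{j+1}$ to position $j$, or $x_j$ to position $j+1$, does not increase the difference terms. The two copies change the sample terms by opposite amounts. So both copies are minimizers, $w(x_j)=w(x_{j+1})$, and the difference terms are unchanged.

By symmetry, assume $x_{j+1}\ne0$, and let $x'$ be the first copy. Strict subadditivity forces $j>1$ and $x_{j-1}=x_j$. In both $x$ and $x'$, add $t$ to all entries equal to $x_{j+1}$. Both costs are differentiable and minimal at $t=0$, and they differ by $w(x_{j+1}+t)-w(x_j)$. Thus $w'(x_{j+1})=0$. This contradicts $w(x_j)=w(x_{j+1})$, since $w$ is strictly convex. □

By repeating data values, we may therefore work with

$$G_y(x)=\sum_ik_i\big(\psi(x_i)-y_ix_i\big)+\sum_if(x_i-x_{i+1}),\tag{7}$$

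where the weights $k_i$ are positive integers. We call the entries of this problem *blocks*.

Choose an integer $k$ with $a<k\psi''(0)<4a$. The least $k$ satisfying the first inequality will do. For $h\ge0$, put $\nu(h)=k\psi''(h)$ and $c(h)=-f''(2h)$.

Let $n\ge1$ be the least size at which the tridiagonal matrix with diagonal $\nu(0)-2a$ and off-diagonal $-a$ is not positive definite. It exists because the least eigenvalue tends to $\nu(0)-4a<0$. For an integer $K$ and $v=(v_0,\dots,v_n)$, define

$$R_h(v)=\nu(h)\big(Kv_0^2+v_1^2+\dots+v_n^2\big)-c(h)\sum_{i=1}^n(v_{i-1}+v_i)^2 .$$

Since $R_h\ge R_0$, this form is positive definite on $\{v_0=v_n=0\}$. Minimizing over the interior variables leaves

$$\alpha v_0^2-2\beta v_0v_n+\gamma v_n^2,$$

with coefficients continuous in $h$. Here $\beta>0$, since it equals $c(h)^n$ divided by the interior determinant. The choice of $n$ gives $\gamma(0)\le a$. As $h\to\infty$, we have $\beta\to0$, $\alpha-K\nu\to0$ and $\gamma\to\lim\nu>a$. Fix $K$ so large that $\alpha>a+\beta$ for all $h$.

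A *cell* has variables $(X,v,Y)$. Let $\mathcal C$ be the cone $\{X\ge v_0,\ v_n\ge Y\}$. With $v^\pm=\max(\pm v,0)$, define

$$\begin{aligned}q&=R_h(v)-a(X-v_0)^2-a(v_n-Y)^2+pX^2+p'Y^2,\\ \underline q&=R_h(v^+)+R_0(v^-)-a(X-v_0)^2-a(v_n-Y)^2+\tfrac12M\nu(0)(X^2+Y^2).\end{aligned}$$

The form $q$ will describe the cost locally, and $\underline q$ will bound it from below. We write $q(\cdot,\cdot)$ for the bilinear form of $q$.

**Lemma 6.** There are an integer $M$ and algebraic numbers $h>0$ and $p,p'>a$, with $p+p'=M\nu(h)$, for which the following hold.

(i) There are vectors $\zeta^1,\zeta^2\in\mathcal C$ such that $\zeta^m$ has $X=1$ and $Y=-\rho_m$, where $0<\rho_1<\rho_2$. At $\zeta^m$, only the $m$th inequality of $\mathcal C$ is strict. The functionals $q(\zeta^1,\cdot)$ and $q(\zeta^2,\cdot)$ are positive multiples of $v_n-Y$ and $X-v_0$, respectively.

(ii) On $\mathcal C$, $q$ vanishes on the rays through $\zeta^1,\zeta^2$, and is at least a positive constant times the squared distance to their union.

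(iii) $\underline q>0$ on $\mathcal C\setminus\{0\}$.

*Proof.* With $p'=M\nu(h)-p$, we solve

$$\Big(\alpha-\frac{ap}{p-a}\Big)(\gamma+p')=\beta^2,\qquad(\alpha+p)\Big(\gamma-\frac{ap'}{p'-a}\Big)=\beta^2.\tag{8}$$

The function $\chi(h)=\alpha^2(\gamma-a)/(\alpha-a)-\beta^2$ is negative at $0$ and positive at some $h_1$. Divide the first equation by $\gamma+p'$, and apply the implicit function theorem with parameter $1/M$. For large $M$, this gives a solution $p$, continuous in $h\in[0,h_1]$, which tends uniformly to $a\alpha/(\alpha-a)$. The difference between the two sides of the second equation then tends uniformly to $\chi$, so it has a zero $h\in(0,h_1)$. At this zero, $\gamma-a>\beta^2/(\alpha+p)\ge\gamma_0$, for some $\gamma_0>0$ independent of $M$.

Define the two vectors by

$$\begin{aligned}\zeta^1:&\quad X=1,\quad v_0=1-p/a,\quad v_n=Y=\beta v_0/(\gamma+p'),\\ \zeta^2:&\quad X=v_0=1,\quad v_n=(\alpha+p)/\beta,\quad Y=-av_n/(p'-a),\end{aligned}$$

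with interior variables minimizing $R_h$. The stated signs follow from $p,p'>a$. As $M\to\infty$, the ratio $\rho_2/\rho_1$ approaches $\alpha^2/\beta^2$, which exceeds $1$ uniformly on $[0,h_1]$.

By (8), $q(\zeta^1,\cdot)$ vanishes on $\{v_n=Y\}$ and $q(\zeta^2,\cdot)$ vanishes on $\{X=v_0\}$. The coefficient of $X$ shows that $q(\zeta^2,\cdot)=p(X-v_0)$. Hence $q(\zeta^1,\zeta^2)=p^2/a>0$, which completes (i).

Every point of $\mathcal C$ has the form $w+t_1\zeta^1+t_2\zeta^2$, where $t_1,t_2\ge0$ and $w\in\{X=v_0,\ v_n=Y\}$. On that subspace $q$ is positive definite, because $(\alpha+p)(\gamma+p')>\beta^2$. The value of $q$ at the point is $q(w)+2t_1t_2p^2/a$, and $t_1t_2\ge\min(t_1,t_2)^2$. This gives (ii).

At a point of $\mathcal C$ with $X=Y=0$, we have $v_0^+=v_n^-=0$, and

$$\underline q=\big[R_h(v^+)-a(v_n^+)^2\big]+\big[R_0(v^-)-a(v_0^-)^2\big].$$

This is positive for $v\ne0$, since $\gamma(h)>a$ and $\alpha(0)>a$. The unit sphere in $\mathcal C$ and the set $\{h\in[0,h_1]:\gamma\ge a+\gamma_0\}$ are compact. So the last term of $\underline q$ yields (iii) for all large $M$.

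Finally, for fixed $M$, the conclusions are first-order conditions on $(h,p,p')$ with rational coefficients. By the Tarski–Seidenberg theorem, they have an algebraic solution. □

All these constants are now fixed.

### 3.2. Proof of Proposition 2(ii)

Take $J+1$ blocks of weight $Mk$, called *ports*. Between consecutive ports, place $n+1$ blocks of weights $Kk,k,\dots,k$. An edge touching a port is a *switch*. Choose signs $s_i=\pm1$ that agree across switches and alternate across all other edges. Write

$$x_i=s_i(h+\xi_i),\qquad d_i=s_i(x_i-x_{i+1}).$$

Then $d_i=\xi_i-\xi_{i+1}$ at a switch, and $d_i=2h+\xi_i+\xi_{i+1}$ elsewhere. Let $X_0,\dots,X_J$ be the values of $\xi$ at the ports, and let $\xi^{(j)}=(X_{j-1},v,X_j)$ be its restriction to the $j$th cell. Let $\mathcal D$ be the cone where every $\xi^{(j)}$ lies in $\mathcal C$, that is, where $d_i\ge0$ at all switches.

Denote by $x^0,d^0$ the values at $\xi=0$, and put $u_i^0=f'(d_i^0)\in(0,\lambda_1]$. Define the data $y^0$ by the stationarity equations

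$$k_i\big(\psi'(x_i^0)-y_i^0\big)+s_iu_i^0-s_{i-1}u_{i-1}^0=0,\tag{9}$$

where terms belonging to missing edges are zero.

**Lemma 7.** There is $c_0>0$, independent of $J$, such that $G_{y^0}(x)-G_{y^0}(x^0)\ge c_0\|\xi\|_2^2$ for all $x$.

*Proof.* The monotonicity and convexity properties in Section 3.1 give

$$\begin{aligned}\psi(h+t)-\psi(h)-\psi'(h)t&\ge\tfrac12\psi''(h)(t^+)^2+\tfrac12\psi''(0)(t^-)^2,\\ f(2h+t)-f(2h)-f'(2h)t&\ge-\tfrac12c(h)(t^+)^2-\tfrac12a(t^-)^2,\\ f(t)-\lambda_1t&\ge-\tfrac12at^2 .\end{aligned}$$

Sum these over blocks and edges, using $(t+t')^\pm\le t^\pm+t'^\pm$. The linear terms cancel by (9). For $\xi\in\mathcal D$, Lemma 6(iii) then gives

$$G_{y^0}(x)-G_{y^0}(x^0)\ge\tfrac12\sum_j\underline q(\xi^{(j)})\ge c_0\|\xi\|_2^2,$$

with $0<c_0<\psi''(0)/2$. It remains to show that a global minimizer $x$ of the coercive function $G_{y^0}(x)-c_0\|x-x^0\|_2^2$ has $\xi\in\mathcal D$.

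The optimality conditions at $x$ provide multipliers $u_i\in[-\lambda_1,\lambda_1]$, where $u_i$ has the strict sign of $d_i$ whenever $d_i\ne0$. Put $w_i=u_i-u_i^0\le\lambda_1$. Each sample term is strictly convex and differentiable at $x_i^0$. Subtracting (9) from the optimality conditions therefore gives

$$\operatorname{sgn}(x_i-x_i^0)=\operatorname{sgn}(s_{i-1}w_{i-1}-s_iw_i).\tag{10}$$

Suppose $\min w<-\lambda_1$, and let $i$ be the first index attaining the minimum. Then $|w_{i-1}|<|w_i|$ and $|w_{i+1}|\le|w_i|$. By (10), $s_i(x_i-x_i^0)>0$ and $s_i(x_{i+1}-x_{i+1}^0)\le0$. Thus $d_i>d_i^0\ge0$, so $u_i>0$ and $w_i>-\lambda_1$, a contradiction.

Hence $w_i\ge-\lambda_1$ for all $i$. At a switch $u_i^0=\lambda_1$, so $u_i\ge0$ and $d_i\ge0$. □

Now take an instance of SUBSET SUM, with positive integers $A_1,\dots,A_S$ and target $A_0$. Put $J=3S$. Below, "poly" denotes a polynomial in the length of the instance. For shifts $b_0,\dots,b_J$ and *modes* $m\in\{1,2\}^J$, define

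$$Z_0=b_0,\qquad Z_j=b_j-\rho_{m_j}Z_{j-1}.\tag{11}$$

**Lemma 8.** There are shifts of modulus at most $2^{\rm poly}$, computable to any polynomial number of bits in polynomial time, with the following properties. For every $m$, either $Z_J=0$ or $|Z_J|\ge1$. Some $m$ has $Z_J=0$ if and only if the instance is solvable. For such $m$, the set $\{r:m_{3r}=2\}$ is a solution, and $Z_0,\dots,Z_{J-1}\ge1$.

*Proof.* We have $Z_J=\sum_jb_j\pi_j$, where $\pi_j=\prod_{i>j}(-\rho_{m_i})$. Put $\bar\rho=\rho_1^2\rho_2$ and $t_r=A_r(-\bar\rho)^{r-S}/(\rho_1-\rho_2)$. Let $b_j$ be the coefficient of $\pi_j$ in

$$\sum_{r=1}^S\Big[\Lambda^{2r}(\pi_{3r-2}+\rho_1\pi_{3r-1})+\Lambda^{2r-1}(\pi_{3r-3}+\bar\rho\,\pi_{3r})+t_r(\pi_{3r-1}+\rho_1\pi_{3r})\Big]-A_0\pi_J .$$

The coefficients of the positive powers of $\Lambda$ all vanish exactly when every triple $(m_{3r-2},m_{3r-1},m_{3r})$ is $(2,1,1)$ or $(1,1,2)$. A non-zero coefficient has modulus between $2^{-O(J)}$ and $2^{O(J)}$. Thus a large enough $\Lambda=2^{\rm poly}$ gives $|Z_J|\ge1$ for all other $m$.

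If every triple has one of these two forms, then $\pi_{3r}=(-\bar\rho)^{S-r}$, and $Z_J$ is the integer $\sum_{r:\,m_{3r}=2}A_r-A_0$. Write $\rho=\rho_{m_{3r-2}}$. By induction, up to terms of size $2^{\rm poly}$ that do not depend on $\Lambda$, the values $Z_{3r-3},Z_{3r-2},Z_{3r-1}$ are

$$\Lambda^{2r-1},\qquad\Lambda^{2r}-\rho\Lambda^{2r-1},\qquad\rho_1\rho\Lambda^{2r-1}.$$

They are therefore at least $1$ for a large enough $\Lambda=2^{\rm poly}$. □

Let $o$ be the cell vector with $v_n=Y=1$ and all other entries zero. Adding multiples of $o$ preserves $\mathcal C$. Define

$$\mathcal E(\xi)=p'(X_0-b_0)^2+\sum_{j=1}^Jq\big(\xi^{(j)}-b_jo\big)+pX_J^2 .$$

If the instance is solvable, then $\mathcal E$ vanishes at the point of $\mathcal D$ given by $\xi^{(j)}=b_jo+Z_{j-1}\zeta^{m_j}$.

Conversely, for any $\xi\in\mathcal D$, let $m_j$ index the ray nearest to $\xi^{(j)}-b_jo$. By Lemma 6(ii), the $X_j$ satisfy (11) up to errors $O(\sqrt{\mathcal E})$. So, for some $\Gamma=2^{O(J)}$,

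$$\big\|\xi^{(j)}-b_jo-Z_{j-1}\zeta^{m_j}\big\|_2\le\Gamma\sqrt{\mathcal E(\xi)},\qquad|Z_J|\le\Gamma\sqrt{\mathcal E(\xi)}.\tag{12}$$

If the instance is not solvable, it follows that $\mathcal E\ge\Gamma^{-2}$ on $\mathcal D$.

We now transfer this gap to (7). Write $\mathcal E(\xi)=Q(\xi)-2\langle z,\xi\rangle+\mathcal E(0)$, where $Q$ is a quadratic form. Since $p+p'=M\nu(h)$, the second-order term of $G_{y^0}$ at $x^0$ is exactly $Q/2$. For a small $\epsilon>0$, take rational data $y_i$ within $\epsilon^3$ of

$$y_i^0+\epsilon s_iz_i/k_i .$$

Let $O^*$ hide factors $2^{\rm poly}$ that do not depend on $\epsilon$. By Lemma 7, every minimizer of $G_y$ has $\xi=\epsilon\bar\xi$ with $\bar\xi=O^*(1)$. For any $\bar\xi=O^*(1)$, Taylor's formula gives

$$G_y(x)-G_y(x^0)=\frac{\epsilon^2}2\big(\mathcal E(\bar\xi)-\mathcal E(0)\big)+2\lambda_1\epsilon\sum_{\text{switches}}(\bar\xi_i-\bar\xi_{i+1})^-+O^*(\epsilon^3).\tag{13}$$

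At a minimizer the left side is non-positive, so the sum is $O^*(\epsilon)$. Adjusting $v_0$ and $v_n$ in each cell then moves $\bar\xi$ into $\mathcal D$ by a distance $O^*(\epsilon)$. Consequently, the number

$$2\epsilon^{-2}\big(\min G_y-G_y(x^0)\big)+\mathcal E(0)$$

is $O^*(\epsilon)$ if the instance is solvable, and at least $\Gamma^{-2}-O^*(\epsilon)$ otherwise.

A suitable $\epsilon=2^{-\rm poly}$ separates these cases. The data have polynomial length and are computable in polynomial time. The penalties are integrals of fixed rational functions, so they too can be evaluated to polynomially many bits in polynomial time. Evaluating the cost at a $2^{-L}$-optimal point, for a polynomial $L$, therefore decides SUBSET SUM.

Finally, we consider change points. Suppose the instance is solvable, and take any minimizer. By (12) and (13), for a small enough $\epsilon=2^{-\rm poly}$, its modes have $Z_J=0$ and

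$$\bar\xi^{(j)}=b_jo+Z_{j-1}\zeta^{m_j}+O^*(\sqrt\epsilon),\qquad Z_{j-1}\ge1 .$$

So the $m_j$th switch of cell $j$ is a change point.

Suppose the other switch had $d_i\ne0$. Then $G_y$ would be differentiable in the adjacent variable $v_0$ or $v_n$. If $d_i>0$, Lemma 6(i) shows that this derivative has modulus $\Omega(\epsilon)-O^*(\epsilon^{3/2})$. If $d_i<0$, its modulus is at least $2\lambda_1-O^*(\epsilon)$. Both contradict minimality.

The change points thus reveal $m$, and hence a solution. Checking the subset that they encode decides the instance. This proves Proposition 2.

## 4. CONCLUSION

Unless P = NP, the convexity condition (2) is the exact limit of worst-case tractability for penalties of log type with $\lambda_2a_2<1$. In particular, beyond (2), no polynomial-time procedure can play the role of the two steps in [3] for all inputs. For noisy data this obstacle disappears. Both penalties may be strongly non-convex, and the global minimizer is still certified in subquadratic expected time.

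The hardness relies on exponentially small cost gaps. This is unavoidable, since Lemma 1 gives an additive error $e$ in time polynomial in $N$ and $1/e$ for every input.

We have not located the worst-case threshold for penalties that are not of log type, or for $\lambda_2a_2\ge1$, although Proposition 1 covers both cases. We also do not know whether the exponent $3/2$ in (3) can be lowered to $1$.
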